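\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algorithmic}

\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\pace}{pace}

\begin{document}

\title{A Short Proof that Extended Justified Representation\\ Can Be Achieved in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In approval-based committee voting, $n$ voters elect $k$ out of $m$ candidates. Aziz and Huang proved that a committee satisfying extended justified representation (EJR) can always be found in polynomial time. We give a simpler proof of their theorem. A greedy rule fills the seats one at a time, using $O(nmk^2)$ operations on small integers, and one short induction shows that the outcome satisfies EJR. The proof uses neither the swaps of local search nor the payments on which the analyses of the Method of Equal Shares and the Greedy Justified Candidate Rule depend.
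\end{abstract}

\maketitle

\section{Introduction}

When a committee is elected from approval ballots, a large group of voters who agree with each other can expect a matching share of the seats. Aziz et al.~\cite{ABC17} made this precise with two axioms, \emph{justified representation (JR)} and the stronger \emph{extended justified representation (EJR)}. \emph{Proportional justified representation (PJR)}~\cite{SEL17a} lies between them. JR is achieved by GreedyAV, which repeatedly elects a candidate approved by the most unrepresented voters. For EJR, Aziz et al.\ proved existence using Proportional Approval Voting (PAV), a rule that is NP-hard to compute. Aziz and Huang~\cite{AH17} settled the computational question.

\begin{theorem*}
For every profile of approval ballots over $m$ candidates and every $k\in\{1,\dots,m\}$, a committee of size $k$ that satisfies EJR can be computed in polynomial time.
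\end{theorem*}

Their algorithm swaps candidates as long as the PAV-score improves by a fixed margin. The proof shows that a violation of EJR yields such a swap, and then bounds the number of swaps. Skowron et al.~\cite{SLES17} gave a sharper analysis of this approach; see also~\cite{AEH18} and the compact account in~\cite[Proposition~2]{Cas26}.

A second approach has the voters spend their votes on candidates. It includes the rules of S\'anchez-Fern\'andez et al.~\cite{SEL17b}, the Method of Equal Shares~\cite{PS20} and Exact Equal Shares~\cite{KRE25}. Here the proof has to control what the members of a group have spent. A local search that involves payments has recently been shown to achieve even core stability in polynomial time~\cite{BGP26}.

The simplest earlier proof that we know is due to Brill and Peters~\cite[Proposition~7]{BP23}. Their Greedy Justified Candidate Rule (GJCR) runs through $\ell=k,\dots,1$. It adds a candidate whenever at least $\ell n/k$ of the $n$ voters approve that candidate and have fewer than $\ell$ representatives. EJR follows at once, and the work lies in showing that at most $k$ candidates are added. For this one gives every voter a budget, divides the cost of each added candidate among the voters who justified it, and proves that nobody overspends (see also~\cite[Theorem~2]{CE25}). Any seats left over are filled afterwards.

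\paragraph{Contributions}
We prove the theorem with a rule that we call MaxPace. A partly filled committee is \emph{on pace} for a target $\ell$ if the voters' average progress towards $\ell$ representatives is at least the fraction of seats filled. MaxPace fills each seat so as to be on pace for the highest possible target. It makes exactly $k$ choices, so its termination and the size of its output need no argument. A group violating EJR at level $\ell$ would offer, in every round, a way to stay on pace for $\ell$. But a full committee that is on pace for $\ell$ gives \emph{every} voter $\ell$ representatives. This is the whole proof.

The pattern of the argument comes from the proof that GreedyAV satisfies JR~\cite{ABC17}. The use of a single unelected candidate as a witness goes back to the same paper and was made into an axiom in~\cite{BP23}. Priority for larger $\ell$ is shared with GJCR, whose analysis also gives each voter a weight proportional to $1/\ell$. Capped approval counts are among the objectives studied in~\cite{SFL16}, and the maximin support method~\cite{SFFB16} achieves PJR by greedily keeping a different bottleneck quantity high. What is new, to our knowledge, is the pace objective. It lets the argument for GreedyAV serve all values of $\ell$ with one committee.

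\section{Approval Ballots and Extended Justified Representation}

Let $N=\{1,\dots,n\}$, with $n\ge1$, be the voters and let $C$ be the set of $m$ candidates. Voter $i$ approves the set $A_i\subseteq C$. A \emph{committee} is a subset of $C$ of the given size $k$, where $1\le k\le m$. The \emph{representatives} of voter $i$ in a set $W\subseteq C$ are the members of $A_i\cap W$.

\begin{definition}[Extended justified representation~\cite{ABC17}]
A committee $W$ satisfies \emph{EJR} if the following holds for every $\ell\in\{1,\dots,k\}$. Each group $X\subseteq N$ with $|X|\ge \ell n/k$ and $|\bigcap_{i\in X}A_i|\ge\ell$ contains a voter with at least $\ell$ representatives in $W$.
\end{definition}

\section{Progress and Pace}

For $W\subseteq C$ and $\ell\in\{1,\dots,k\}$, the \emph{progress} of $W$ towards $\ell$ is
\[
p_\ell(W)=\frac1n\sum_{i\in N}\min\Bigl\{1,\frac{|A_i\cap W|}{\ell}\Bigr\}.
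\]
The \emph{pace} of $W$, written $\pace(W)$, is the largest $\ell\in\{1,\dots,k\}$ with $p_\ell(W)\ge |W|/k$, or $0$ if there is none.

\begin{lemma}\label{lem:pace}
For $\ell\in\{1,\dots,k\}$, we have $\pace(W)\ge\ell$ if and only if $p_\ell(W)\ge|W|/k$.
\end{lemma}

\begin{proof}
Every term of $p_\ell(W)$ is non-increasing in $\ell$.
\end{proof}

\section{MaxPace}

MaxPace (Algorithm~\ref{alg:maxpace}) is the greedy algorithm for the pace. Ties may be broken in any way.

\begin{algorithm}[h!]
\caption{MaxPace}
\label{alg:maxpace}
\begin{algorithmic}[1]
\REQUIRE candidates $C$, ballots $A_1,\dots,A_n$, committee size $k$
\STATE $W_0\gets\emptyset$
\FOR{$t=1,\dots,k$}
\STATE choose $w\in C\setminus W_{t-1}$ that maximizes $\pace(W_{t-1}\cup\{w\})$
\STATE $W_t\gets W_{t-1}\cup\{w\}$
\ENDFOR
\RETURN $W_k$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ejr}
The committee $W_k$ satisfies EJR.
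\end{proposition}

\begin{proof}
Suppose that a group $X$ of at least $\ell n/k$ voters has $\ell$ commonly approved candidates, but each of its members has fewer than $\ell$ representatives in $W_k$. Then one of these candidates, say $c$, is never elected.

We show by induction that $p_\ell(W_t)\ge t/k$ for $t=0,\dots,k$. The case $t=0$ is trivial. In round $t\ge1$, adding $c$ would raise the term of every voter in $X$ by $1/\ell$ and lower no other term, so
\[
p_\ell(W_{t-1}\cup\{c\})\;\ge\;\frac{t-1}{k}+\frac{|X|}{n\ell}\;\ge\;\frac tk .
\]
By the greedy choice, $\pace(W_t)\ge\pace(W_{t-1}\cup\{c\})\ge\ell$, and Lemma~\ref{lem:pace} gives $p_\ell(W_t)\ge t/k$.

Hence $p_\ell(W_k)\ge1$. This says that every voter has at least $\ell$ representatives in $W_k$, which contradicts the choice of $X$.
\end{proof}

\begin{proposition}\label{prop:time}
MaxPace can be carried out with $O(nmk^2)$ arithmetic operations on integers that are at most $nk^2$.
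\end{proposition}

\begin{proof}
The condition $p_\ell(W)\ge|W|/k$ reads $k\sum_{i\in N}\min\{\ell,|A_i\cap W|\}\ge n\ell|W|$. If we store each voter's current number of representatives, one such test takes $O(n)$ operations. Each of the $k$ rounds makes at most $mk$ tests.
\end{proof}

Propositions~\ref{prop:ejr} and~\ref{prop:time} prove the theorem, within the time bound $O(n^2mk^4\ln k)$ that Aziz and Huang~\cite{AH17} obtained for their algorithm.

\section{Discussion}

Table~\ref{tab:proofs} lists what each proof of the theorem has to establish. The proof for GJCR is already short, so the comparison with it matters most. Its main step is a price system, with a bound on each voter's total payments across different levels. That step is absent here. Our induction fixes one level and follows one number, and the only link between levels is the one-line Lemma~\ref{lem:pace}. No completion phase is needed either. The cost of these savings is the definition of the pace.

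\begin{table}[h!]
\centering
\small
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Rule & What has to be proved\\
\midrule
PAV local search~\cite{AH17,SLES17} & (1) A violation yields a swap with a large gain, by averaging over removals. (2) There are few swaps, by a bound on harmonic sums.\\
\addlinespace
Equal Shares~\cite{PS20,KRE25} & (1) The budgets buy at most $k$ candidates. (2) A violating group could still afford its candidate, by a bound on its members' payments.\\
\addlinespace
GJCR~\cite{BP23} & (1) No violation survives. (2) At most $k$ candidates are added, by constructing payments and bounding each voter's total.\\
\addlinespace
MaxPace & A violation at level $\ell$ keeps the pace at least $\ell$.\\
\bottomrule
\end{tabularx}
\caption{Proofs that EJR can be achieved in polynomial time.}
\label{tab:proofs}
\end{table}

The proof of Proposition~\ref{prop:ejr} uses the $\ell$ common candidates of $X$ only to find one that is not elected. It therefore shows that every group of at least $\ell n/k$ voters with a common unelected candidate has a member with at least $\ell$ representatives. This is the stronger axiom EJR+ of Brill and Peters~\cite{BP23}, for which GJCR was designed.

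MaxPace is nevertheless a different rule from GJCR, however ties are broken and spare seats are filled. Take $n=12$ and $k=4$, and let candidates $c_1,\dots,c_5$ be approved, respectively, by the voters
\[
\{1,\dots,8\},\quad\{1,2,3,4,9\},\quad\{5,6,7,8,10\},\quad\{9,10,11\},\quad\{11,12\}.
\]
GJCR must add $c_1$ at level $2$ and $c_4$ at level $1$. MaxPace elects $c_1$ and then $c_2$ and $c_3$ in either order, because these choices give pace $2$ and all others give less. For the last seat, $c_5$ gives pace $1$ and $c_4$ gives pace $0$, so $c_4$ is not elected. The rules differ because GJCR asks each candidate to be justified separately, whereas the pace depends only on the set elected so far.

Aziz and Huang~\cite{AH17} contrasted their use of swaps with the seat-by-seat rules known at the time, none of which satisfies EJR. MaxPace shows that the plain greedy scheme of those rules suffices once the objective is changed, and that the proof for EJR can then follow the proof for JR almost step for step.

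\end{document}
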